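# Minimax Rates for the Mode Treatment Effect under Additive Noise and Black-Box Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang (2020) estimates the difference between the modes of two potential outcomes at the kernel rate $\sqrt{nh^3}$. This paper determines how far that rate can be improved when each potential outcome is a regression function plus an independent error. The error and the regression value have compactly supported densities with $s\ge3$ and $t\ge2$ Sobolev derivatives, overlap is strict, and the modes are nondegenerate. The researcher holds black-box estimates of the regression and the propensity score, with errors at most $n^{-\alpha}$ and $n^{-\beta}$. For mean square errors, I find the minimax rate up to constants. In a randomized experiment, the rate $\sqrt n$ is attainable exactly when $\alpha\ge1/4$ if $s\ge4$, while $\alpha=1/4$ is not enough if $s=3$. For uniform regression errors, I find the rate up to constants outside two transition points. In a randomized experiment it has five regimes. In the middle one the rate is $\sqrt{nh^2}$, and a more accurate regression does not improve it.

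## 1 Introduction

The mode treatment effect measures how a policy moves the most likely value of an outcome. Chang (2020) proposes kernel and machine learning (ML) estimators of it under strong ignorability. Their rate is $\sqrt{nh^3}$, where $n$ is the sample size and $h$ is the bandwidth. The explanation offered for this slow rate is that observations far from the mode say nothing about it. When the covariates are uninformative, classical lower bounds support this view (Romano, 1988).

Informative covariates can change the picture. Suppose that the outcome is a regression function plus an independent error. Every residual then carries information about the error density, and every fitted value carries information about how that density is shifted. A researcher who uses ML, however, knows the regression only approximately, and often knows nothing about its error except a bound on its size. The question is how much of the gain survives.

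This paper answers the question with matching lower and upper bounds, under Assumptions 1–4 below. Let $s\ge3$ be the smoothness of the error density, $t\ge2$ the smoothness of the density of the regression value, and $\sigma=s+t$. The outcome density has $\sigma$ derivatives, so the benchmark is the *kernel rate* $n^{-(\sigma-1)/(2\sigma+1)}$. This is $(nh^3)^{-1/2}$ at the best bandwidth for a higher-order kernel.

For example, take a randomized experiment with $s=3$ and $t=2$, and let the regression error be at most $n^{-\alpha}$. The minimax risk is $n^{-e+o(1)}$, with $e$ as follows.

| Mean square error | $e$ | Uniform error | $e$ |
|---|---|---|---|
| $0<\alpha\le 5/44$ | $4/11$ | $0<\alpha\le1/11$ | $4/11$ |
| $5/44\le\alpha\le9/40$ | $16(1+\alpha)/49$ | $1/11\le\alpha\le1/10$ | $4\alpha$ |
| $9/40\le\alpha\le9/32$ | $16\alpha/9$ | $1/10\le\alpha\le1/6$ | $2/5$ |
| $\alpha\ge9/32$ | $1/2$ | $1/6\le\alpha\le5/24$ | $12\alpha/5$ |
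| | | $\alpha\ge5/24$ | $1/2$ |

The kernel rate $n^{-4/11}$ can therefore be improved all the way to $n^{-1/2}$. The familiar mean square requirement $n^{-1/4}$, however, yields only $n^{-4/9}$ here, whatever estimator is used.

The paper belongs to three literatures. The first is mode estimation from a single sample: Parzen (1962), Romano (1988), Klemelä (2005), and Arias-Castro, Qiao, and Zheng (2021).

The second, and closest, estimates a density at rate $\sqrt n$ by writing it as a convolution: Frees (1994), Escanciano and Jacho-Chávez (2012), Müller (2012), and Schick and Wefelmeyer (2013). The convolution idea comes from there. The regression papers among these give sufficient conditions based on a parametric or smooth regression function. Here the regression function has no such structure, the target depends on the derivative of the density, and the conditions are necessary as well as sufficient.

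The third is debiased ML (Chernozhukov et al., 2018) and its structure-agnostic optimality theory: Balakrishnan, Kennedy, and Wasserman (2023), Jin and Syrgkanis (2024), and Gu, Yin, Cai, and Fan (2026). I use the framework of Balakrishnan et al., and the product of the two first-step errors in my rates is familiar from this literature. Mackey, Syrgkanis, and Zadik (2018) and Jin, Mackey, and Syrgkanis (2025) obtain higher-order robustness from independent treatment noise. One of my estimators applies the polynomials of the latter paper to outcome residuals. The random-sign method used in one lower bound is standard (Ingster and Suslina, 2003; Robins et al., 2009). To my knowledge, the two rates, the least favorable models behind them, and the projection estimator of Section 4 are new.

**Plan of the paper.** Section 2 describes the model. Section 3 states the lower bounds. Section 4 constructs estimators that attain them. Section 5 concludes, and the Appendix contains all proofs.

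## 2 Notation and Framework

We observe $n$ independent copies of $(Y,D,X)$. The treatment $D$ is binary, $X$ has dimension at least two, and $Y=Y_D$. Write $p(x)=P(D=1\mid X=x)$. Let $f_{Y_j}$ be the density of $Y_j$ and $\theta_j^*$ its mode. The target is $\Delta^*=\theta_1^*-\theta_0^*$.

Fix integers $s\ge3$ and $t\ge2$, put $\sigma=s+t$, and fix $\kappa\in(0,1/4]$. Each assumption applies to both $j=0$ and $j=1$.

**Assumption 1 (additive noise)**

- $Y_j=m_j(X)+\varepsilon_j$, where $E\varepsilon_j=0$ and $(\varepsilon_0,\varepsilon_1)$ is independent of $(X,D)$.
- $\kappa\le p(X)\le1-\kappa$.

This implies strong ignorability. It does not restrict how $m_j$ or $p$ varies with $x$.

**Assumption 2 (smoothness)**

- The density $g$ of $\varepsilon_j$ lies in $H^s(\mathbb R)$, vanishes outside $[-1,1]$, and satisfies $\|g^{(s)}\|_2\le L$.
- The density $q$ of $m_j(X)$ lies in $H^t(\mathbb R)$, vanishes outside $[-1,1]$, and satisfies $\|q^{(t)}\|_2\le L$.

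The two arms may have different $g$ and $q$. In each arm $f_{Y_j}=g*q$.

**Assumption 3 (nondegenerate mode)**

- $f_{Y_j}(\theta_j^*)-f_{Y_j}(y)\ge\lambda(y-\theta_j^*)^2$ for $|y|\le2$.

Throughout, $L$ is a fixed large constant and $\lambda>0$ is a fixed small one. How large and how small depends only on $s$ and $t$.

The researcher also holds first-step estimates $\hat m_0,\hat m_1,\hat p$. I treat them as fixed functions, as they are after conditioning on an auxiliary sample. Let
$$\delta=n^{-\alpha},\qquad\eta=n^{-\beta},\qquad \alpha\in(0,\infty),\quad\beta\in[0,\infty],$$
and let $\ell\in\{2,\infty\}$.

**Assumption 4 (first step)**

- $|\hat m_j|\le1$ and $\|\hat m_j-m_j\|_{P,\ell}\le\delta$.
- $\kappa\le\hat p\le1-\kappa$ and $\|\hat p-p\|_{P,2}\le\eta$.

The case $\beta=\infty$ is a randomized experiment with a known propensity score. The minimax risk is
$$\mathcal R_{n,\ell}=\sup_{\hat m_0,\hat m_1,\hat p}\ \inf_{\hat\Delta}\ \sup_P\ E_P|\hat\Delta-\Delta^*|,$$
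where $P$ ranges over the distributions satisfying Assumptions 1–4. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for large $n$, with constants that depend only on $(s,t,L,\lambda,\kappa,\alpha)$.

## 3 The Lower Bounds

For a frequency $N\ge1$, which plays the role of $1/h$, define
$$\omega_0=N^{1-\sigma},\qquad\omega_1=\frac{N^{3/2}}{\sqrt n},\qquad\omega_2=\Big(\frac\delta n\Big)^{2/5}N^{(15-2s)/10},\qquad\omega_3=\delta^2N^{7/2-s}.$$
The first two are the bias and the standard deviation of a kernel estimator. The rates of this paper are
$$r_{n,2}=\sup_{N\ge1}\min\{\omega_0,\omega_1,\omega_2,\omega_3\},\tag{3.1}$$
$$r_{n,\infty}=\min\{\delta^s,n^{-1/2}\}^{(\sigma-1)/\sigma}+\min\{\delta,n^{-1/(2\sigma+1)}\}^{\sigma-1}.\tag{3.2}$$
It is useful to set $k_N=(\sqrt n\,\delta^2N^{5/2-s})^{2/5}$, so that
$$(\omega_1,\omega_2,\omega_3)=\frac N{\sqrt n}\big(N^{1/2},\,k_N^{1/2},\,k_N^{5/2}\big).\tag{3.3}$$
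The smallest of these three is $\omega_1$ if $k_N\ge N$, is $\omega_3$ if $k_N\le1$, and is $\omega_2$ otherwise.

**Theorem 1 (Mean Square Errors).** *Under Assumptions 1–4 with $\ell=2$,*
$$\mathcal R_{n,2}\gtrsim n^{-1/2}+\eta\delta+r_{n,2}.$$

**Theorem 2 (Uniform Errors).** *Under Assumptions 1–4 with $\ell=\infty$ and $\alpha\ne1/(2\sigma+1)$,*
$$\mathcal R_{n,\infty}\gtrsim n^{-1/2}+\eta\delta+r_{n,\infty}.$$

Both bounds hold with two covariates whose distribution is known. The terms $r_{n,\ell}$ arise even if treatment is assigned by a fair coin and the errors are symmetric.

The model behind Theorem 1 has a narrow bump in the error density. A small group of units has fitted values spread over many cells, while their true regression values all lie in one cell. The effects of these cells on the mode add linearly, but the evidence that they leave in the data adds in squares.

Theorem 2 needs two other models. The first changes the conditional distribution of the regression error without changing its first $s-1$ moments. In the second, the regression error erases a band of frequencies from the residuals. The same random signs are then placed in $g$ and in $q$ within that band. They are hard to detect, yet they reinforce each other in $g*q$.

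## 4 The Optimal Estimation

I describe the treated arm and drop its index. For the control arm, replace $(D,\hat p)$ by $(1-D,1-\hat p)$. Let
$$U=\hat m(X),\qquad W=m(X)-U,\qquad R=Y_1-U=W+\varepsilon$$
be the fitted value, the regression error and the residual. For integers $a$, let $g_a=Ee^{ia\varepsilon}$ and $q_a=Ee^{iam(X)}$. The Fourier series of $f=f_{Y_1}$ on $[-\pi,\pi]$ gives
$$f'(y)=\operatorname{Re}\sum_{a\ge1}c_ag_aq_a,\qquad c_a=c_a(y)=-\frac{ia}{\pi}e^{-iay}.\tag{4.1}$$
Let $\psi_{\mathcal A}=\sum_{a\in\mathcal A}c_ag_aq_a$. Define the blocks $\mathcal B_N=\{N,\dots,2N-1\}$ for $N=1,2,4,\dots$.

**Definition.**

1. Let $\mathbb E_0$ denote the average over the first half of the sample. In the second half, keep each treated unit with probability $\kappa/\hat p(X)$. Form three folds of $\lfloor\kappa^2n/12\rfloor$ kept units, with averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. If too few units are kept, set $\hat\theta_1=0$.

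2. Compute
$$\hat\gamma_b=\mathbb E_1e^{ibR},\quad\check\gamma_b=\mathbb E_2e^{ibR},\quad\hat\Phi(a,b)=\mathbb E_3e^{iaU+ibR},\quad\hat u_a=(\mathbb E_0-\mathbb E_3)e^{iaU}.$$

3. Construct three estimators.

   *Kernel estimator.* Estimate $\psi_{\mathcal B_N}$ by $\sum_{a\in\mathcal B_N}c_a\{\hat\Phi(a,a)+\hat\gamma_a\hat u_a\}$.

   *Projection estimator with parameters $B$ and $K$.* Cut $\mathcal B_N$ into $\lceil N/B\rceil$ bands of at most $B$ consecutive integers. Let $S=\{a\in\mathcal B_N:|\check\gamma_a|\ge N/\sqrt n\}$. Let $\Pi$ be the orthogonal projection in $\mathbb C^S$ onto the vectors that equal, on each band, $\check\gamma_b$ times a polynomial in $b$ of degree less than $K$. Estimate $\psi_{\mathcal B_N}$ by
$$\sum_{a,b\in S}c_a\Pi_{ab}\Big(1+\frac{\hat\gamma_a}{\check\gamma_a}-\frac{\hat\gamma_b}{\check\gamma_b}\Big)\hat\Phi(a,b)+\sum_{a\in S}c_a\hat\gamma_a\hat u_a.\tag{4.2}$$

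   *Moment estimator with parameter $K$.* Define polynomials $\hat A_l$ by $e^{izr}/\mathbb E_2e^{izR}=\sum_l\hat A_l(r)z^l$ near $z=0$. Estimate $\psi_{\mathcal A}$ by
$$\sum_{a\in\mathcal A}c_a\hat\gamma_a\hat G_a,\qquad\hat G_a=\mathbb E_0e^{iaU}+\sum_{l=1}^{K-1}a^l\,\mathbb E_3[\hat A_l(R)e^{iaU}].$$

4. Choose among them as follows, estimating omitted frequencies by zero.

   For $\ell=2$, omit $\mathcal B_N$ if $N^{2\sigma-2}>n$ or $\kappa^2\omega_0/16\le\min\{\omega_1,\omega_2,\omega_3\}$. Otherwise use the first applicable rule:
   - if $k_N\ge N$, the kernel estimator;
   - if $k_N>1$, the projection estimator with $B=\lfloor N/k_N\rfloor$ and $K=2$;
   - if $k_N\le1$, the moment estimator with $K=2$.

   For $\ell=\infty$, use:
   - if $\alpha\le1/(2\sigma+1)$, the kernel estimator on the blocks with $N\le n^{1/(2\sigma+1)}$;
   - if $1/(2\sigma+1)<\alpha<1/(2s)$, the projection estimator on the blocks with $N\le\bar N=\min\{n^{1/(2\sigma)},\kappa/(4\delta)\}$, with $B=N$ and the least $K$ such that $(8\bar N\delta)^K\le1/n$;
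   - if $\alpha\ge1/(2s)$, the moment estimator with $K=s$ on $1\le a\le\min\{\delta^{-s/\sigma},n^{1/(2\sigma-2)}\}$.

5. Let $\hat\psi(y)$ be the real part of the sum of these estimates. Let $\hat\theta_1$ be the smallest maximizer of $\int_{-2}^y\hat\psi$ on $[-2,2]$. Construct $\hat\theta_0$ in the same way, and set $\hat\Delta=\hat\theta_1-\hat\theta_0$.

The kernel estimator is a Fourier version of the orthogonal score in Chang (2020). The moment estimator is the convolution estimator with corrections for the regression error.

The projection estimator lies between them. For fixed $a$, the mean of $\hat\Phi(a,b)$ is the characteristic function of the residual times a slowly varying function of $b$. Projecting on this shape replaces one factor $N$ in the variance by the rank of $\Pi$. With bounded rank, the rate $\sqrt{nh^3}$ becomes $\sqrt{nh^2}$. The term in parentheses in (4.2) removes the first-order effect of the error in $\check\gamma$.

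**Theorem 3 (Minimax Rates).** *Suppose Assumptions 1–4 hold. If $\ell=\infty$, suppose also that $\alpha\ne1/(2\sigma)$. Then, uniformly over $P$ and the first-step estimates,*
$$E_P|\hat\Delta-\Delta^*|\lesssim n^{-1/2}+\eta\delta+r_{n,\ell}.$$
*Consequently*
$$\mathcal R_{n,\ell}\asymp n^{-1/2}+\eta\delta+r_{n,\ell}$$
*for $\ell=2$ and every $\alpha>0$, and for $\ell=\infty$ and $\alpha\notin\{1/(2\sigma+1),1/(2\sigma)\}$. At the two excluded values this relation holds up to a factor $n^{o(1)}$.*

**Corollary 1 (Thresholds).** *Under Assumptions 1–4, with $\alpha_-$ and $\alpha_+$ as in the table:*

- *$\mathcal R_{n,\ell}$ is smaller than the kernel rate by a power of $n$ if and only if $\alpha>\alpha_-$ and $\alpha+\beta>(\sigma-1)/(2\sigma+1)$.*
- *$\mathcal R_{n,\ell}\asymp n^{-1/2}$ if and only if $\alpha\ge\alpha_+$ and $\alpha+\beta\ge1/2$.*

| | $\alpha_-$ | $\alpha_+$ |
|---|---|---|
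| $\ell=2$, $s=3$ | $(2t+1)/(8\sigma+4)$ | $(2\sigma-1)/(8\sigma-8)$ |
| $\ell=2$, $s\ge4$ | $(2t+1)/(8\sigma+4)$ | $1/4$ |
| $\ell=\infty$ | $1/(2\sigma+1)$ | $\sigma/\{2s(\sigma-1)\}$ |

Chang (2020) uses different first-step regressions and asks that their errors be $o((nh^3)^{-1/4})$. If $\delta$ and $\eta$ are smaller than this order by a power of $n$, at $h=n^{-1/(2\sigma+1)}$, then Corollary 1 shows that the kernel rate is not optimal in the present model.

The choice of norm matters. Under uniform errors, $\alpha_+$ tends to zero as the error density becomes smoother. Under mean square errors, it never falls below $1/4$.

## 5 Conclusion

Under Assumptions 1–4, the best rate for the mode treatment effect runs from the kernel rate to the parametric rate. Its position is determined by the size of the first-step errors and by the norm in which they are controlled.

The faster rates rely on independent additive errors, which Chang (2020) does not assume. The estimators use $s$, $t$ and $\alpha$, and I do not derive their limit distributions. The lower bounds concern researchers who know only the size of the regression error, so further structure on the regression could permit faster rates.

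## 6 Appendix

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean norm. The constant $C$ may change from line to line. In the lower bounds, $c>0$ is a small constant chosen last, and $C$ does not depend on it.

### Proof of Theorems 1 and 2

Step 1 reduces estimation to testing, and Step 2 gives the terms common to both theorems. Step 3 collects facts on finite differences. Step 4 gives $r_{n,2}$, and Steps 5 and 6 give $r_{n,\infty}$.

*Step 1 (reduction).* Let $\varphi$ be the density proportional to $\exp\{-1/(1-4z^2)\}$ on $|z|<1/2$. Let $X=(U,V)$ have independent coordinates, with $U\sim\varphi$ and $V$ uniform on $[0,1]$. Any further covariates are constant. Take $\hat m_0=\hat m_1=U$ and $\hat p=1/2$. In the control arm let $m_0=U$ and $\varepsilon_0\sim\varphi$, so that $\theta_0^*=0$.

A *design* for the treated arm consists of an error density $g$, a law of $(U,W)$ with $U\sim\varphi$, and a propensity score depending on $(U,W)$. The propensity score is $1/2$ unless stated otherwise. Let $q$ be the density of $U+W$, and let $f=g*q$.

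A design allows $W$ to be random given $U$, whereas the model requires it to be a function of $X$. To reconcile the two, write $W=F(U,T)$ with $T$ uniform and independent of $U$. For $\vartheta\in[0,1]^{n^3}$, take $T$ to be the fractional part of $n^3V+\vartheta_{\lceil n^3V\rceil}$, and set $m_1(X)=U+F(U,T)$. For every $\vartheta$, the pair $(U,W)$ has the prescribed law.

Now draw $\vartheta$ uniformly. With probability at least $1-1/n$, the indices $\lceil n^3V_i\rceil$ are distinct. Given covariates for which this holds, the $T_i$ are independent and uniform. Up to total variation $1/n$, we may therefore treat the $W_i$ as independent latent draws and the $V_i$ as irrelevant. When $p=1/2$, the data can then be generated from $n$ independent copies of $(U,R)$, where $R=W+\varepsilon$.

In every design below, $g$ has mean zero, $q$ is supported in $[-1,1]$, and
$$\tfrac12\varphi\le g\le2\varphi,\qquad\|g^{(s)}\|_2\le\|\varphi^{(s)}\|_2+1,\qquad\|q^{(t)}\|_2\le\|\varphi^{(t)}\|_2+1.$$
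This gives Assumption 2.

Moreover, $\|g-\varphi\|_2+\|q-\varphi\|_2\to0$ uniformly over the designs. By the Cauchy–Schwarz inequality, $f$ and its first two derivatives converge uniformly to those of $f_\circ=\varphi*\varphi$. The function $f_\circ$ has a unique maximum at zero, with $f_\circ''(0)=-\|\varphi'\|_2^2<0$. Hence $f$ is uniformly strongly concave on a fixed neighborhood of zero, and it is a fixed amount below its maximum elsewhere. This gives Assumption 3.

Each null design has even $g$ and $q$, so its mode is zero. Since $\|f''\|_\infty\le C$, an alternative with $|f'(0)|\ge r$ has $|\Delta^*|\ge r/C$. Suppose that the laws of the sample under the null and under a mixture of such alternatives are within total variation $1/2$. Testing by whether $|\hat\Delta|\ge r/(2C)$ then shows that $\mathcal R_{n,\ell}\gtrsim r$.

It suffices that the $\chi^2$ divergence between these two laws be at most one. For a single alternative, it suffices that the divergence for one observation be at most $1/(2n)$.

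*Step 2 (the common terms).* Choose $\Psi\in C_c^\infty(-1/4,1/4)$ with $(\varphi'''*\Psi)(0)\ne0$. Let $W=0$, and compare $g=\varphi$ with $g=\varphi+cn^{-1/2}\Psi''$. The divergence is at most $Cc^2/n$, and $|f'(0)|\asymp n^{-1/2}$ under the alternative.

Next let $g=\varphi$, and let $W=\pm\delta$ be independent of $U$. Under the null, the two signs are equally likely and $p=1/2+\eta W/(4\delta)$. Under the alternative, $P(W=\delta)=1/2+\eta/4$ and $p=1/2$. In both designs,
$$P(D=1\mid U)=\tfrac12,\qquad P(W=\delta\mid U,D=1)=\tfrac12+\tfrac\eta4.$$
The observed laws are thus equal. Under the alternative, $f'(0)=\frac\eta4\{f_\circ'(-\delta)-f_\circ'(\delta)\}\asymp\eta\delta$.

*Step 3 (finite differences).* Write $[w]$ for the unit mass at $w$, and define
$$\mu_{K,w}=\Big(\frac{[w]+[-w]}2\Big)^{*K},\qquad\nu_{K,w}=\Big(\frac{[w]-[-w]}2\Big)^{*K}.$$
Both are supported in $[-Kw,Kw]$. Their Fourier transforms are $\cos^K(bw)$ and $(i\sin bw)^K$. The measure $\nu_{K,w}$ has total mass zero, and $|\nu_{K,w}|=\mu_{K,w}$. Also $\|F*\nu_{K,w}\|\le w^K\|F^{(K)}\|$, in both $L^2$ and $L^\infty$.

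For fixed $K$ and small $w$,
$$\int\frac{(\varphi*\nu_{K,w})^2}{\varphi*\mu_{K,w}}\le Cw^{2K}.\tag{A.1}$$
To see this, put $x=1/2-|z|$ and note that $|\varphi^{(j)}(z)|\le C_jx^{-2j}\varphi(z)$ for $x>0$. If $x\ge\sqrt w$, then $\varphi$ varies by a bounded factor on $[z-Kw,z+Kw]$. The integrand is then at most $Cw^{2K}x^{-4K}\varphi(z)\le Cw^{2K}$. If $x<\sqrt w$, the integrand is at most $\varphi*\mu_{K,w}\le C\exp\{-1/(C\sqrt w)\}$. Its support is bounded, so (A.1) follows.

Below, $\chi$ is a fixed even smooth function with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$.

*Step 4 (the term $r_{n,2}$).* The supremum in (3.1) is attained at $N=n^x$ for some $x\ge0$ that does not depend on $n$. If $x=0$, then $r_{n,2}\le n^{-1/2}$ and Step 2 suffices. Suppose $x>0$. Let $k$ be the integer part of the median of $1,k_N,N$, and let
$$\Theta=\min\{N^{-\sigma},\ \sqrt{k/n},\ \delta^2N^{5/2-s}k^{-2}\}.$$
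By (3.3), $N\Theta\ge r_{n,2}/\sqrt2$.

Fix an integer $K\ge\max\{s,1/x\}$. Fix a nonzero even $\Psi\in C_c^\infty(-1/4,1/4)$ with integral zero. Put $h=1/(16N)$, $w=h/(4K)$, $\mu=\mu_{K,w}$ and $\nu=\nu_{K,w}$. Define
$$\zeta(z)=cN^{1/2-s}\Psi(z/h),\qquad A=cN^{s+1/2}\Theta/k,$$
$$\bar v(u)=A\chi(u/h),\qquad v(u)=A\,\frac{(\zeta*\nu)'(-u)}{\|(\zeta*\nu)'\|_\infty}.$$
The function $\zeta*\nu$ is a rescaling of a fixed function supported in $[-1/2,1/2]$. It is nonzero because its Fourier transform is a product of nonzero entire functions. Thus $|v|\le\bar v$, and $A\le cN^{1/2-t}\to0$.

Both designs use $g=\varphi+\zeta$, where $\|\zeta^{(s)}\|_2\le Cc$. Let $u_j=2jh$ for $0<|j|\le k$, so that $|u_j|\le1/8$. For the null ($\iota=0$) and the alternative ($\iota=1$), let $(U,W)$ have law
$$\Big\{\varphi(u)-\sum_j\bar v(u-u_j)\Big\}du\otimes[0]+\sum_jdu\otimes\Big([-u_j]*\{\bar v(u-u_j)\mu+\iota v(u-u_j)\nu\}\Big).$$
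This is a probability measure with first marginal $\varphi$. The density of $U+W$ is
$$q=\varphi-\sum_j\bar v(\cdot-u_j)+2k(\bar v*\mu+\iota\,v*\nu),$$
which is even when $\iota=0$. The designs are admissible because
$$\|(q-\varphi)^{(t)}\|_2\le CkAN^{t-1/2}\le Cc,\qquad EW^2\le C\,\frac{kA}N\Big(\frac kN\Big)^2\le Cc\,\delta^2.$$

Under the alternative,
$$f'(0)=2k\int v(u)(\zeta*\nu)'(-u)\,du+O(kAN^{-1-K}).$$
By scaling, the first term has order $kAN^{1/2-s}$. It dominates the second, so $f'(0)\gtrsim N\Theta$.

It remains to bound the divergence. The two densities of $(U,R)$ differ only on the disjoint strips $|u-u_j|<h$. On such a strip the difference is $v(u-u_j)(g*\nu)(r+u_j)$, and the null density is at least
$$C^{-1}\varphi(r)+\tfrac12\bar v(u-u_j)(\varphi*\mu)(r+u_j).$$
Split $g*\nu=\zeta*\nu+\varphi*\nu$. For the first part, use the first term of this lower bound, which is bounded away from zero on the relevant support. For the second part, use the second term and (A.1). This gives
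$$\chi^2\le\frac{CkA^2}N\|\zeta\|_2^2+\frac{CkA}NN^{-2K}\le\frac{Cc^4\Theta^2}k+\frac C{n^2}\le\frac1{2n}.$$
Theorem 1 follows.

*Step 5 (the first term of $r_{n,\infty}$).* I first construct a perturbation used in this step and the next. Given $N$ and an integer $J$ with $16\pi J\le N$, let $b_1,\dots,b_J$ be the first $J$ multiples of $16\pi$ above $N$. For $\xi\in\mathbb R^J$, put
$$\zeta_\xi(z)=\frac{cN^{-s-2}}{\sqrt J}\,\frac{d^2}{dz^2}\Big\{\chi(4z)\sum_j\xi_j\cos b_jz\Big\}.$$
This function is even, has integral zero, and is supported in $[-1/4,1/4]$. The functions $e^{\pm ib_jz}$ are orthogonal on any interval of length $1/8$. Hence, for each fixed $l$,
$$\|\zeta_\xi^{(l)}\|_2\le CcN^{l-s}\|\xi\|/\sqrt J,\qquad\|\zeta_\xi^{(l)}\|_\infty\le CcN^{l-s}\|\xi\|.\tag{A.2}$$
If $Kw\le1/16$, the cutoff $\chi$ has no effect on $\zeta_\xi*\nu_{K,w}$ within $[-1/16,1/16]$. Orthogonality on that interval gives, for $\xi\in\{\pm1\}^J$,
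$$\|(\zeta_\xi*\nu_{K,w})'\|_2\ge C^{-1}cN^{1-s}\min_j|\sin b_jw|^K.\tag{A.3}$$

Now take $w=\min\{\delta,n^{-1/(2s)}\}/s$ and $N=w^{-s/\sigma}$, so that $N\to\infty$ and $Nw\to0$. Let $\mu=\mu_{s,w}$ and $\nu=\nu_{s,w}$. Let $\zeta$ be the perturbation with $J=1$ and $\xi=1$, and put
$$g=\varphi+\zeta,\qquad v(u)=\frac{(\zeta*\nu)'(-u)}{Nw^s}.$$
By (A.2), $\|v^{(l)}\|_\infty\le CcN^l$. Since $v$ is supported in $[-1/3,1/3]$, we have $|v|\le\varphi$.

Both designs use $g$. The law of $(U,W)$ is $\varphi\otimes\mu$ under the null and $\varphi\otimes\mu+v\otimes\nu$ under the alternative. In both, $|W|\le\delta$. Under the alternative $q=\varphi*\mu+v*\nu$, and $\|(v*\nu)^{(t)}\|_2\le Ccw^sN^\sigma=Cc$. By (A.1) and (A.2),
$$\chi^2=\int\frac{v^2}\varphi\int\frac{(g*\nu)^2}{g*\mu}\le Cc^2w^{2s}\le\frac1{2n}.$$
By (A.3),
$$f'(0)=\frac{\|(\zeta*\nu)'\|_2^2}{Nw^s}+O(w^s)\gtrsim Nw^s=w^{s(\sigma-1)/\sigma}.$$
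This is the first term of (3.2).

*Step 6 (the second term of $r_{n,\infty}$).* The first term dominates the second when $\alpha\ge1/(2\sigma)$, so assume $\alpha<1/(2\sigma)$. Put $K=2\sigma+1$, and choose $N$ and an odd integer $K'\ge K$ as follows.

- If $\alpha>1/(2\sigma+1)$, let $K'$ be a constant with $K'\{(2\sigma+1)\alpha-1\}\ge2$, and let $N=2K'/\delta$.
- If $\alpha<1/(2\sigma+1)$, let $K'$ be the least odd integer above $\log_2n$, and let $N=2n^{1/(2\sigma+1)}$.

In both cases $N^{1-\sigma}$ has the order of the second term of (3.2). Set $w=\pi/(2N)$ and $J=\lceil nN^{-2\sigma}\rceil$. Then $J$ grows like a positive power of $n$, and
$$K'w\le\delta,\qquad N^{-K}\le1/n,\qquad16\pi^2J/N\le1/2,\qquad(16\pi^2J/N)^{K'}\le1/n.$$
Let $\mu=\mu_{K',w}$ and $\nu=\nu_{K,w}$. A sum of $K'-K$ random signs equals zero with probability at least $1/K'$, so $|\nu|=\mu_{K,w}\le K'\mu$.

On the set $\{b:||b|-N|\le32\pi J\}$ we have $|\cos bw|\le16\pi^2J/N$. Off this set, the Fourier transform of $\zeta_\xi$ has $L^2$ norm smaller than any power of $1/J$, because $\chi$ is smooth. Plancherel's theorem gives, uniformly over $\xi\in\{\pm1\}^J$,
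$$\|\zeta_\xi*\mu\|_2\le C/n.\tag{A.4}$$

The null has $g=\varphi$ and $(U,W)\sim\varphi\otimes\mu$. The alternative indexed by $\xi\in\{\pm1\}^J$ has
$$g=\varphi+\zeta_\xi,\qquad(U,W)\sim\varphi\otimes\mu+v_\xi\otimes\nu,\qquad v_\xi(u)=N^{s-t-1}(\zeta_\xi*\nu)'(-u).$$
By (A.2), $\|v_\xi^{(t)}\|_2\le Cc$ and $\|v_\xi\|_\infty\le CN^{1/2-t}$. Thus $K'|v_\xi|\le\varphi$, and the design is admissible. Since $\varphi*\mu*g$ is even and $|\sin b_jw|\ge1/2$, (A.3) gives, for every $\xi$,
$$f'(0)=N^{s-t-1}\|(\zeta_\xi*\nu)'\|_2^2+O(N^{-t-K})\gtrsim N^{1-\sigma}.$$

The null density of $(U,R)$ is $\mathsf p_0=\varphi\otimes(\varphi*\mu)$. The alternative density $\mathsf p_\xi$ satisfies
$$\mathsf p_\xi-\mathsf p_0=v_\xi\otimes(\zeta_\xi*\nu)+\varphi\otimes(\zeta_\xi*\mu)+v_\xi\otimes(\varphi*\nu).$$
In $L^2(1/\mathsf p_0)$, the first term has norm at most $CN^{-\sigma}$. The second has norm at most $C/n$, by (A.4). The third has norm at most $CN^{-t}\sqrt{K'}w^K\le C/n$, by (A.1). Therefore, uniformly in $\xi$ and $\xi'$,
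$$\int\frac{\mathsf p_\xi\mathsf p_{\xi'}}{\mathsf p_0}=1+\int\frac{v_\xi v_{\xi'}}\varphi\int\frac{(\zeta_\xi*\nu)(\zeta_{\xi'}*\nu)}{\varphi*\mu}+o(1/n).$$
By (A.2), the two integrals on the right equal $c^2N^{-2t}J^{-1/2}S_1$ and $c^2N^{-2s}J^{-1/2}S_2$. Here $S_i=J^{-1/2}\xi^\top M_i\xi'$ for matrices $M_i$ with operator norm at most $C$.

Let $\xi$ and $\xi'$ be independent and uniform on $\{\pm1\}^J$. Given $\xi'$, each $S_i$ is a sum of random signs whose coefficient vector has norm at most $C$. It is thus sub-Gaussian, and $Ee^{c^4S_i^2}\le(1-Cc^4)^{-1/2}$. As $nN^{-2\sigma}\le J$, the divergence of the mixture for $n$ observations satisfies
$$1+\chi^2=E\Big(\int\frac{\mathsf p_\xi\mathsf p_{\xi'}}{\mathsf p_0}\Big)^n\le e^{o(1)}Ee^{c^4(S_1^2+S_2^2)/2}\le\frac{e^{o(1)}}{\sqrt{1-Cc^4}}\le2.$$
This proves Theorem 2. ∎

### Proof of Theorem 3

Step 1 reduces the claim to pointwise estimation of $f'$, and Step 2 collects preliminary bounds. Steps 3–5 analyze the three estimators. Step 6 combines them. Write $\operatorname{rms}(Z)=(E|Z|^2)^{1/2}$. All bounds are uniform in $y$.

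Each unit in the second half is kept with probability at least $\kappa^2$. The folds can therefore be filled except with exponentially small probability. The loss is bounded, so we may condition on their being filled.

The kept units are independent draws from the law $\tilde P$ whose density with respect to $P$ is
$$\rho(X)=\frac{p(X)/\hat p(X)}{E[p/\hat p]}.$$
We have $\kappa^2\le\rho\le\kappa^{-2}$ and $\|\rho-1\|_{P,2}\le C\eta$. Under $\tilde P$, the error still has density $g$ and is independent of $X$. Write $\tilde E$ for expectation under $\tilde P$.

*Step 1 (from the derivative to the mode).* Suppose $\operatorname{rms}(\hat\psi(y)-f'(y))\le r$ for $|y|\le2$. By Assumption 3 and the definition of $\hat\theta$,
$$\lambda(\hat\theta-\theta^*)^2\le f(\theta^*)-f(\hat\theta)\le\int_{\theta^*}^{\hat\theta}(\hat\psi-f').$$
If $x<|\hat\theta-\theta^*|\le2x$, the integral of $|\hat\psi-f'|$ over $[\theta^*-2x,\theta^*+2x]\cap[-2,2]$ is at least $\lambda x^2$. This integral has rms at most $4xr$, so the event has probability at most $16r^2/(\lambda x)^2$. Summing over $x=2^jr$, $j\ge0$, gives $E|\hat\theta-\theta^*|\le Cr$.

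*Step 2 (preliminary bounds).* By Parseval's identity, $\sum a^{2s}|g_a|^2+\sum a^{2t}|q_a|^2\le C$. Hence $g$ and $q$ are bounded, and
$$\sum_{a\ge N}a|g_aq_a|\le CN^{1-\sigma},\qquad\sum_{a\in\mathcal B_N}|g_a|\le CN^{1/2-s},\qquad\sum_{a\ge1}a|q_a|\le C.\tag{A.5}$$

Let $\Lambda(b)=\tilde Ee^{ibW}$. The means of $\hat\gamma_b$, $\hat\Phi(a,b)$ and $\hat u_a$ are
$$\gamma_b=g_b\Lambda(b),\qquad\Phi(a,b)=g_b\tilde Ee^{iaU+ibW},\qquad u_a=(E-\tilde E)e^{iaU}.$$
Define $d_a=E[(\rho-1)e^{iaU}\{e^{iaW}-\Lambda(a)\}]$. Direct substitution gives
$$\tilde Ee^{ia(U+W)}+\Lambda(a)u_a=q_a+d_a,\qquad\Phi(a,a)+\gamma_au_a=g_aq_a+g_ad_a.\tag{A.6}$$
By the Cauchy–Schwarz inequality, (A.5) and $s\ge3$,
$$|d_a|\le Ca\eta\delta,\qquad\sum_{a\in\mathcal B_N}a|g_ad_a|\le C\eta\delta N^{-1/2}.\tag{A.7}$$

Because $g$ is bounded, any finite vector $x$ satisfies
$$\tilde E\Big[\Big|\sum_bx_be^{ibR}\Big|^2\,\Big|\,X\Big]\le C\|x\|^2.\tag{A.8}$$

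The variable $U$ need not have a density, but a similar bound holds on short intervals. Let $I$ consist of at most $B$ consecutive integers, where $B^3\delta^2\le1$ if $\ell=2$ and $B\delta\le1$ if $\ell=\infty$. Then, under both $P$ and $\tilde P$,
$$E\Big|\sum_{a\in I}x_ae^{iaU}\Big|^2\le C\|x\|^2,\qquad\sum_{a\in I}|E[Ze^{iaU}]|^2\le C\,E|Z|^2.\tag{A.9}$$
The second inequality is the dual of the first. For the first, shift $I$ into $\{0,\dots,B-1\}$ and put $F(u)=\sum x_ae^{iau}$. As $q$ is bounded, $\operatorname{rms}(F^{(l)}(m(X)))\le CB^l\|x\|$ for all $l\ge0$. If $\ell=2$, use $|F(U)-F(m(X))|\le B^{3/2}\|x\||W|$. If $\ell=\infty$, the Taylor series about $m(X)$ gives $\operatorname{rms}(F(U))\le Ce^{B\delta}\|x\|$.

For $|b|\le\kappa/(2\delta)$ we have $|\Lambda(b)-1|\le|b|\delta/\kappa\le1/2$. On this range define
$$V_b=e^{ibW}/\Lambda(b),\qquad\Gamma(a,b)=\tilde E[e^{iaU}V_b],$$
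so that $\Phi(a,b)=\gamma_b\Gamma(a,b)$. Differentiation gives
$$|\partial_b^lV_b|\le C(|W|+\delta)^l,\qquad l=0,1,2.\tag{A.10}$$

Let $\Gamma^{[l]}(a)$ be the $l$th Taylor coefficient of $\Gamma(a,\cdot)$ at zero. If $\ell=\infty$, then $V_z$ is analytic on the complex disc $|z|\le1/(4\delta)$, where $|V_z|\le e^{1/4}/(2-e^{1/4})<2$. Cauchy's estimate and (A.9) then give
$$|\Gamma^{[l]}(a)|\le2(4\delta)^l,\qquad\sum_{1\le a\le1/\delta}|\Gamma^{[l]}(a)|^2\le C(4\delta)^{2l}.\tag{A.11}$$

*Step 3 (the kernel estimator).* Let $S\subset\mathcal B_N$ depend at most on fold 2. Write $\hat\gamma\hat u-\gamma u=(\hat\gamma-\gamma)\hat u+\gamma(\hat u-u)$. Apply (A.8) to the first term, conditionally on everything except fold 1. Apply Minkowski's inequality and (A.5) to the second. With norms taken over $\mathcal B_N$, this gives
$$\operatorname{rms}\Big(\sum_{a\in S}c_a(\hat\gamma_a\hat u_a-\gamma_au_a)\Big)\le\frac C{\sqrt n}\{N\operatorname{rms}(\|\hat u\|)+1\}.\tag{A.12}$$
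By (A.8), the variance of $\sum_{a\in\mathcal B_N}c_a\hat\Phi(a,a)$ is at most $CN^3/n$. Since $|\hat u_a|\le2$, (A.6), (A.7) and (A.12) show that the kernel estimator has rms error at most
$$C(\omega_1+\eta\delta N^{-1/2}).\tag{A.13}$$

*Step 4 (the projection estimator).* Suppose $N\le n$ and $N\delta\le\kappa/4$. Consider either $\ell=2$ with $K=2$ and $B^3\delta^2\le1$, or $\ell=\infty$ with $B=N$. Let $k=\lceil N/B\rceil$ be the number of bands, and let $\|\cdot\|_I$ be the Euclidean norm on a band $I$.

For $a$ and $b$ in the same band $I$,
$$\Gamma(a,b)=\sum_{l<K}\Gamma_l(a)x_b^l+\mathcal E(a,b),\qquad\|\Gamma_l\|_I\le C2^{-l},\quad|\mathcal E(a,b)|\le\varrho,\tag{A.14}$$
where $x_b$ is affine in $b$ on each band and $|x_b|\le1$. This is verified as follows.

- For $\ell=2$, expand about the left endpoint $b_0$ of the band, with $x_b=(b-b_0)/B$. Then (A.9) and (A.10) give (A.14) with $\varrho=C\delta^2B^2$.
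- For $\ell=\infty$, expand about zero, with $x_b=b/(2N)$. Since $8N\delta\le1/2$, (A.11) gives (A.14) with $\varrho=4(8N\delta)^K$.

I show that (4.2) has rms error at most
$$C\sqrt K\big(N\sqrt{k/n}+N^{3/2-s}\varrho\big)+C\eta\delta N^{-1/2}.\tag{A.15}$$

Put $\tau=N/\sqrt n$. On $S$, define the diagonal matrices $Z=\operatorname{diag}(\gamma/\check\gamma-1)$ and $\hat Z=\operatorname{diag}(\hat\gamma/\check\gamma-1)$. Let
$$H=\Pi+\hat Z\Pi-\Pi\hat Z.$$
The first sum in (4.2) is $\sum_{a,b}c_aH_{ab}\hat\Phi(a,b)$.

The fourth moments of $\|\check\gamma-\gamma\|$ and $\|\hat\gamma-\check\gamma\|$ are at most $C(N/n)^2$. Since $\|\hat Z\|_{\rm op}\le\|\hat\gamma-\check\gamma\|/\tau$, we have $\operatorname{rms}(\|\hat Z\|_{\rm op})\le C$. The matrix $H$ is block diagonal over the bands, and each block has Frobenius norm at most $\sqrt K(1+2\|\hat Z\|_{\rm op})$.

The difference between the first sum and $\sum_{a\in S}c_a\Phi(a,a)$ has three parts.

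(a) The sampling part is $\sum c_aH_{ab}(\hat\Phi-\Phi)(a,b)$. Condition on folds 1 and 2. Apply (A.8) to the sum over $b$, and then (A.9) to the sum over $a$ in the band of $b$. The conditional variance is at most $CN^2\|H\|_F^2/n$. Hence the rms is at most $CN\sqrt{kK/n}$.

(b) The remainder part is $\sum c_a(H-\mathrm{Id})_{ab}\gamma_b\mathcal E(a,b)$. By the Cauchy–Schwarz inequality on each band, its absolute value is at most
$$CN\varrho\sqrt K(1+\|\hat Z\|_{\rm op})\sum_I|I|^{1/2}\|\gamma\|_I.$$
The last sum is at most $N^{1/2}\|\gamma\|\le CN^{1/2-s}$.

(c) The polynomial part is
$$\sum_{l<K}\sum_{a\in S}c_a\Gamma_l(a)\big[(H-\mathrm{Id})(\mathrm{Id}+Z)v_l\big]_a,\qquad v_l=(\check\gamma_bx_b^l)_{b\in S}.$$
Since $\Pi v_l=v_l$, multiplying out gives
$$(H-\mathrm{Id})(\mathrm{Id}+Z)v_l=(\mathrm{Id}-\Pi)(\hat Z-Z)v_l+(\hat Z\Pi-\Pi\hat Z)Zv_l.$$
The vector $(\hat Z-Z)v_l$ has entries $(\hat\gamma_b-\gamma_b)x_b^l$. The first term therefore contributes a linear form in $\hat\gamma-\gamma$, whose coefficients depend only on fold 2 and have norm at most $CN\sqrt k$. By (A.8), its rms is at most $CN\sqrt{k/n}$. The second term contributes at most
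$$\frac{CN}\tau\sum_I\|\hat\gamma-\check\gamma\|_I\|\check\gamma-\gamma\|_I\le\frac{CN}\tau\|\hat\gamma-\check\gamma\|\,\|\check\gamma-\gamma\|,$$
whose rms is at most $CN/\sqrt n$.

For the second sum in (4.2), (A.9) gives $\|u\|^2\le Ck$. Hence $E\|\hat u\|^2\le C(k+N/n)\le Ck$, and (A.12) bounds its error by $CN\sqrt{k/n}$. The resulting target $\sum_{a\in S}c_a\{\Phi(a,a)+\gamma_au_a\}$ is within $C\eta\delta N^{-1/2}$ of $\psi_S$, by (A.6) and (A.7).

Finally, if $a\in\mathcal B_N\setminus S$, then $|g_a|\le2|\gamma_a|\le2(\tau+\|\check\gamma-\gamma\|)$. By the last bound in (A.5), these frequencies contribute rms at most $CN/\sqrt n$. This proves (A.15).

*Step 5 (the moment estimator).* Let $K\le s$, and suppose that $a\le\kappa/(2\delta)$ on $\mathcal A$. Define $A_l$ as $\hat A_l$ is defined, with $\tilde E$ in place of $\mathbb E_2$. Near $z=0$,
$$\tilde E[e^{izR}\mid X]\big/\tilde Ee^{izR}=V_z,$$
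so $\tilde E[A_l(R)e^{iaU}]=\Gamma^{[l]}(a)$.

Let $T_a=\Gamma(a,a)-\sum_{l<K}\Gamma^{[l]}(a)a^l$. By (A.6), the population version $G_a$ of $\hat G_a$ satisfies
$$G_a=\frac{q_a+d_a}{\Lambda(a)}-T_a,\qquad\gamma_aG_a=g_aq_a+g_ad_a-\gamma_aT_a.$$

The coefficients of $\hat A_l$ are polynomials in sample moments of a bounded variable. They are bounded, have rms error at most $Cn^{-1/2}$, and are independent of folds 1 and 3. Thus, for any fixed function $F$,
$$\operatorname{rms}\big(\mathbb E_3[\hat A_l(R)F(U)]-\tilde E[A_l(R)F(U)]\big)\le Cn^{-1/2}\operatorname{rms}(F(U)).$$
In particular, $E|\hat G_a-G_a|^2\le Ca^{2K-2}/n$.

Put $F_l(u)=\sum_{a\in\mathcal A}c_a\gamma_aa^le^{iau}$, and write $\hat\gamma\hat G-\gamma G=\gamma(\hat G-G)+(\hat\gamma-\gamma)\hat G$. Apply the last display to the first term and (A.8) to the second. The rms error of the moment estimator is then at most a constant times
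$$\sum_{a\in\mathcal A}a|g_a|(|d_a|+|T_a|)+\frac1{\sqrt n}\sum_{l<K}\operatorname{rms}(F_l(U))+\Big\{\frac1n\sum_{a\in\mathcal A}a^2\Big(|q_a|^2+|d_a|^2+|T_a|^2+\frac{a^{2K-2}}n\Big)\Big\}^{1/2}.\tag{A.16}$$
In both applications below $N^{2\sigma-2}\le n$, and $2\sigma-2\ge2s+2\ge8$.

For $\ell=2$, we have $K=2$ and $\mathcal A=\mathcal B_N$. By (A.10), $|T_a|\le Ca^2\delta^2$. By (A.5), $\|F_l\|_\infty\le CN^{-1/2}$. The expression in braces in (A.16) is at most $Cn^{-1}(N^{-2}+\eta^2\delta^2N^5+\delta^4N^7+N^5/n)$. Hence the rms error is at most
$$C\{\omega_3+(n^{-1/2}+\eta\delta)N^{-1/2}\}.\tag{A.17}$$

For $\ell=\infty$, we have $K=s$ and $\mathcal A=\{1,\dots,N\}$, where $N=\lfloor\min\{\delta^{-s/\sigma},n^{1/(2\sigma-2)}\}\rfloor$. Here $N\delta\to0$. By (A.11), the vector $(T_a/a^s)_{a\in\mathcal A}$ has norm at most $C\delta^s\le CN^{-\sigma}$. It follows that
$$\sum_{a\in\mathcal A}a|g_aT_a|\le CN^{1-\sigma},\qquad\sum_{a\in\mathcal A}a^2|T_a|^2\le C.$$
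By (A.9), $\operatorname{rms}(F_l(U))\le C$ for $l<s$. The expression in braces is at most $Cn^{-1}(1+\eta^2\delta^2N^5+N^{2s+1}/n)$. Adding the omitted frequencies by (A.5), the total rms error is at most
$$C\big(n^{-1/2}+\eta\delta+\delta^{s(\sigma-1)/\sigma}\big).\tag{A.18}$$

*Step 6 (summation).* Let $\ell=2$. I first check the conditions of Steps 4 and 5.

- Where the projection estimator is used, $N^{3/2-s}\delta^2B^2\le\omega_3/k_N^2=\omega_2<\kappa^2\omega_0/16$. Thus $\delta^2B^2<\kappa^2N^{-5/2}/16$, which implies $B^3\delta^2\le1$ and $N\delta\le\kappa/4$. Also $k\le3k_N$, so (A.15) is at most $C(\omega_2+\eta\delta N^{-1/2})$.
- Where the moment estimator is used, $\omega_3<\kappa^2\omega_0/16$. This again implies $N\delta\le\kappa/4$.

Together with (A.5), (A.13) and (A.17), this shows that every block with $N^{2\sigma-2}\le n$ has rms error at most
$$C\min\{\omega_0,\omega_1,\omega_2,\omega_3\}+C(n^{-1/2}+\eta\delta)N^{-1/2}.$$
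The remaining blocks contribute at most $Cn^{-1/2}$ in total. Since $s$ is an integer, each $\omega_j$ is a constant times a nonzero power of $N$. The sum of their minimum over dyadic $N$ therefore splits into at most four geometric series, and it is at most $Cr_{n,2}$.

Let $\ell=\infty$. There are three cases.

- If $\alpha\le1/(2\sigma+1)$, then (A.5) and (A.13) give the kernel rate plus $\eta\delta$.
- If $\alpha\ge1/(2s)$, use (A.18).
- Otherwise, (A.5) and (A.15) give $C(\bar N\sqrt{K/n}+\bar N^{1-\sigma}+\eta\delta)$. For $\alpha>1/(2\sigma)$, $K$ is bounded and the first two terms have order $n^{-(\sigma-1)/(2\sigma)}$. For $\alpha<1/(2\sigma)$, $K=O(\log n)$ and the second term, of order $\delta^{\sigma-1}$, dominates the first.

In each case the error is at most $C(n^{-1/2}+\eta\delta+r_{n,\ell})$. Step 1, applied to both arms, gives the upper bound. Theorems 1 and 2 give the matching lower bounds. The claim at the two excluded values follows because $\mathcal R_{n,\infty}$ is nonincreasing in $\alpha$ and the exponent of the rate is continuous in $\alpha$. ∎

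### Proof of Corollary 1

The conditions on $\alpha+\beta$ come from the term $\eta\delta$. For $\ell=\infty$, the thresholds can be read from (3.2). It remains to treat $\ell=2$.

The function $\min\{\omega_0,\omega_1\}$ has its unique maximum at $N=n^{1/(2\sigma+1)}$, where it equals the kernel rate. By (3.3), $r_{n,2}$ equals this rate exactly when $k_N\ge N$ at that point. This means $\sqrt n\,\delta^2\ge N^s$, that is, $\alpha\le\alpha_-$. Otherwise $r_{n,2}$ is a smaller power of $n$.

Suppose $s\ge4$. Then $r_{n,2}\le\delta^2$, so $\alpha\ge1/4$ gives $r_{n,2}\le n^{-1/2}$. If $\alpha<1/4$, take $N=n^x$ with $x>0$ small. All four $\omega_j$ then exceed $n^{-1/2}$ by a power of $n$.

Suppose $s=3$. Then $\omega_1,\omega_2,\omega_3$ increase with $N$. Intersecting each with $\omega_0$ gives
$$r_{n,2}=\min\big\{n^{-1/(2\sigma+1)},\ (\delta/n)^{4/(10\sigma-1)},\ \delta^{4/(2\sigma-1)}\big\}^{\sigma-1}.$$
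The first entry never yields $n^{-1/2}$. The second does so when $\alpha\ge(2\sigma+7)/(8\sigma-8)$, and the third when $\alpha\ge(2\sigma-1)/(8\sigma-8)$. The smaller of these two thresholds is $\alpha_+$. ∎
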